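# On the Limits of Quasiconvexity for the k-Server Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the bound $2k-1$ of Koutsoupias and Papadimitriou for the work function algorithm is asymptotically the best that their method can give, although the true ratio is now known to be $k$. Consider potentials that pay for the extended cost, are *monotone* in the work function, and are valid for all quasiconvex Lipschitz functions. For every $\varepsilon>0$ and all large $k$, there is a metric space of $4k$ points on which no such potential proves a ratio below $(2-\varepsilon)k$. The same holds if the potential need only be valid for restrictions of work functions of larger spaces. The proof rests on a *conversion lemma* that turns increases of a flow cost into extended cost, a recursive *gadget* built from disjoint paths, and a *packing* of gadgets that involves almost every pair of servers.

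## 1 Introduction

In the $k$-server problem [10], $k$ servers move in a metric space $(\mathcal M,d)$. Requests to points arrive on-line, each must be reached by a server, and the cost is the total distance traveled. A *configuration* is a multiset of $k$ points, and $D(X,Y)$ is the cost of a cheapest matching between two configurations. We write $X+x$ and $X-x$ for adding and removing a point, and $x^i$ for $i$ copies of $x$.

The *work function* $w(X)$ is the least cost of serving the requests so far and ending at $X$. A request $r$ replaces $w$ by

$$(w\wedge r)(X)=\min_{x\in X}\{w(X-x+r)+d(r,x)\}.$$

The *extended cost* of the request is $\nabla(w,r)=\max_X\{(w\wedge r)(X)-w(X)\}$. If the total extended cost is at most $c+1$ times the optimum plus a constant, then the work function algorithm is $c$-competitive [4].

Koutsoupias and Papadimitriou [9] obtained $c=2k-1$ in this way. Besides the update rule, they used two properties of work functions: the Lipschitz condition and quasiconvexity. Their potential is a minimum of expressions that add work function values and subtract distances, so it is monotone in $w$. They expected that reaching $k$ would take a substantial extension of their proof.

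Potentials of the same shape gave the ratio $k$ in many special cases [1, 4, 5, 7], and two obstacles were found. Coester and Koutsoupias [5] showed that their unifying potential fails for three servers on the circle. Huang and Zhang [7], in the work closest to ours, checked by computer that none of $2^{15}$ "canonical" potentials for $k=3$ meets the usual sufficient condition for ratio 3 on general spaces. An automated search for such potentials with $k=4$ is reported in [2]. These results concern particular potentials and the exact ratio $k$. They leave open that quasiconvexity and a better monotone potential give $k$, or at least $1.9k$.

Coester, Koutsoupias and Zbysiński [6] recently proved that the work function algorithm is $k$-competitive. Their potential is of a different kind: it is computed from a matrix whose minors encode the work function.

We show that some such departure was needed even to improve the leading constant 2. A monotone potential that is valid for all quasiconvex Lipschitz functions cannot prove a ratio below $2k-o(k)$ on general metric spaces (Theorem 1). Nothing is assumed about the form or the complexity of the potential. The functions that defeat it are genuine work functions of larger spaces, restricted to $\mathcal M$. Thus no further property of work functions can help, as long as it passes to subspaces.

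Here is the idea. The adversary moves every server by $1/2$, at total cost $k/2$. Relative to the new positions, each of the $k(k-1)$ ordered pairs of servers $(b,a)$ carries a unit discount for sending $b$ to the point farthest from $a$. Withdrawing a discount while $a$ is the latest request yields one unit of extended cost. Requests also destroy discounts, and by [6] real request sequences collect at most about half of them on average. A monotone potential, however, must also tolerate pointwise increases of the function between requests. We use this freedom to collect almost all the discounts.

## 2 Potentials and Flows

All metric spaces are finite.

**Definition 1** A *restricted work function* on $\mathcal M$ is the restriction, to configurations of $\mathcal M$, of a work function of a metric space that contains $\mathcal M$. The initial configuration and the requests may lie anywhere in the larger space. The class of these functions is $\mathcal R(\mathcal M)$.

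This class is closed under requests in $\mathcal M$, and it inherits the following properties from [9].

**Fact 1** *Every $w\in\mathcal R(\mathcal M)$ is Lipschitz: $w(X)\le w(Y)+D(X,Y)$. It is also quasiconvex: for all $A,B$ there is a bijection $f:A\to B$, fixing $A\cap B$, such that*
$$w(A)+w(B)\ge w(X\cup f(Y))+w(f(X)\cup Y)$$
*for every partition of $A$ into $X$ and $Y$.*

**Definition 2** A *potential of ratio $c$* on $\mathcal M$ is a map $\Phi:\mathcal R(\mathcal M)\to\mathbb R$ such that, for all $w$ and all $r\in\mathcal M$,

$$\Phi(w\wedge r)-\Phi(w)\ge\nabla(w,r),\qquad \Phi(w)\le(c+1)\min_Xw(X)+\text{const}.\tag{1}$$

It is *monotone* if $w\le w'$ pointwise implies $\Phi(w)\le\Phi(w')$.

A potential that is valid for all quasiconvex Lipschitz functions is in particular a potential in this sense.

**Fact 2** *Every $\mathcal M$ has a monotone potential of ratio $2k-1$, and a potential of ratio $k$.*

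The first is the potential of [9], whose analysis needs only Fact 1 and the update rule. For the second, let $\Phi(w)$ be the infimum, over all request sequences in $\mathcal M$ applied to $w$, of $k+1$ times the final minimum minus the total extended cost. The infimum is finite by [6, Theorem 5.3], applied in the larger space. That theorem bounds the total extended cost by $k+1$ times the optimum plus a constant that depends on the initial configuration. Both inequalities in (1) are then immediate.

We describe our functions by minimum-cost flows, as is done for the off-line optimum in [3].

**Definition 3** A *network* is a digraph with real edge costs. Its nodes are $k$ sources without incoming edges, some inner nodes, and the points of $\mathcal M$. The edges leaving a point $x$ go to all other points $y$, at cost $d(x,y)$. The rest of the digraph is acyclic. Some inner nodes are *mandatory*.

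A *flow to $X$* consists of one path from each source, with endpoints $X$. It uses each inner node at most once and each mandatory node exactly once. We assume that a flow exists. The *value function* $w(X)$ is the least cost of a flow to $X$. A source is *idle* if its only edge goes to a point, at cost 0.

**Lemma 1** *If a network has an idle source and value function $w$, then $w+\tau\in\mathcal R(\mathcal M)$ for every sufficiently large real $\tau$.*

**Proof.** Let $v_1,\dots,v_q$ be the inner nodes in topological order. Let $z_0$ be an idle source and $z$ its point. Add to $\mathcal M$ the sources, the inner nodes, and new points $z_1,\dots,z_q$. Assign a number $e$ to every pair that contains a new point:

- If $p\ne z_0$ is a source or an inner node and $x\in\mathcal M$, then $e(p,x)$ is the least cost of a path from $p$ to $x$ through no further inner node, if there is one.
- If two new points are joined by an edge, $e$ is the least cost of such an edge.
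- $e(z_q,x)=d(z,x)$ and $e(z_{i-1},z_i)=0$.
- If $v_i$ is not mandatory, $e(z_{i-1},v_i)=e(v_i,z_i)=0$.
- All remaining pairs are *forbidden* and get one large value.

Give these pairs the distance $\Lambda+e$. Each $e(p,\cdot)$ is 1-Lipschitz on $\mathcal M$, so this is a metric for all large $\Lambda$.

Start the servers at the sources and request $v_1,z_1,\dots,v_q,z_q$. An optimal schedule that ends at $X\subseteq\mathcal M$ may be assumed to make one move per request and $k$ final moves. It costs $(2q+k)\Lambda$ plus its sum of $e$-values.

In a schedule without forbidden moves, the server at $z_{i-1}$ continues to $z_i$, either directly or through a non-mandatory $v_i$. The other servers therefore trace a flow. Conversely, every flow gives such a schedule, in which the server from $z_0$ picks up the unused nodes. If the forbidden value is large enough, the work function at $X$ is $w(X)+(2q+k)\Lambda$. □

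A point $\bar r$ is an *antipode* of $r$ if $d(r,x)+d(x,\bar r)$ has the same value $\Delta$ for all $x$. The next lemma is our only source of extended cost.

**Lemma 2 (Conversion Lemma)** *Let $r$ have an antipode $\bar r$, with $\Delta\ge1$. Consider two networks with value functions $w\le w'$. Suppose that each has an idle source, and a mandatory node $v$ whose only outgoing edge goes to $r$ at cost 0. Suppose also that*

*(a) $w'(\bar r^k)\ge w(\bar r^k)+1$;*

*(b) $w(X)-\sum_{x\in X}d(r,x)$ is an integer for every $X$;*

*(c) $w'(\bar r^k)\le w'(\bar r^{k-2}+r+r)+2\Delta-1$.*

*Then some network with an idle source has a value function $\tilde w$ with*
$$w\le\tilde w,\qquad \tilde w\wedge r\le w',\qquad\nabla(\tilde w,r)\ge1.$$

**Proof.** Every flow passes through $r$, so $w\wedge r=w$ and $w'\wedge r=w'$. Add to the second network an edge from $v$ to $\bar r$ of cost $\Delta-1$. The new value function is

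$$\tilde w(X)=\min\Big\{w'(X),\ \min_{x\in X}\big[\Delta-1+d(\bar r,x)+w'(X-x+r)\big]\Big\}.$$

Since $\tilde w\le w'$, we have $\tilde w\wedge r\le w'$. The formula gives $\tilde w(\bar r^k)=w'(\bar r^k)-1$. Together with (c), it also gives
$$(\tilde w\wedge r)(\bar r^k)=\Delta+\tilde w(\bar r^{k-1}+r)=w'(\bar r^k).$$
Hence $\nabla(\tilde w,r)\ge1$.

It remains to show $w\le\tilde w$. By the Lipschitz condition, it suffices to show $w(Y+\bar r)\le\Delta-1+w'(Y+r)$ for every multiset $Y$ of $k-1$ points. Put $h(Y)=w(Y+r)-\sum_{y\in Y}d(r,y)$, and define $h'$ from $w'$ in the same way. Since $w=w\wedge r$, the required inequality reads

$$\min\Big\{h(Y),\ \min_{y\in Y}h(Y-y+\bar r)\Big\}\le h'(Y)-1.\tag{2}$$

By the Lipschitz condition, $\bar r^{k-1}$ minimizes both $h$ and $h'$. So (a) gives $\min h'\ge\min h+1$, which proves (2) when $Y$ minimizes $h$.

Otherwise, obtain a multiset $Z$ with $h(Z)<h(Y)$ by replacing as few points of $Y$ by $\bar r$ as possible. Let $y$ be a replaced point. Quasiconvexity, applied to $Y+r$ and $Z+r$, gives
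$$h(Y)+h(Z)\ge h(Y-y+\bar r)+h(Z+y-\bar r).$$
If two or more points were replaced, both terms on the right would be at least $h(Y)$, a contradiction. So $Z=Y-y+\bar r$. By (b), $h(Z)\le h(Y)-1\le h'(Y)-1$. □

## 3 Gadgets and Amplification

This section is purely combinatorial. Consider an acyclic digraph with a set $C$ of nodes without incoming edges, called *colors*. The *rank* $\operatorname{rk}(V)$ of a node set is the largest number of node-disjoint paths from colors to $V$, where paths may have length zero. This is the rank function of a matroid, a gammoid [11]. A set *spans* a node if adding the node does not raise its rank.

Let $T$ be a finite partially ordered set of *roles*. A *state* is such a digraph together with node sets $V_t$, $t\in T$, that satisfy the *separation condition*: for $t\le t'$, every path from a color to $V_{t'}$ meets $V_t$.

**Definition 4** A *gadget* is a finite sequence of states with the same $C$ and $T$. A *step* is the passage from one state to the next. We require:

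1. In the first state $V_t=A_t\subseteq C$, in the last $V_t=B_t\subseteq C$, and always $B_t\subseteq V_t$. The sets $F_t=A_t\setminus B_t$ are nonempty and cover $C$.
2. No step increases $\operatorname{rk}(J\cup\bigcup_{t\in Q}V_t)$, for any $J\subseteq C$ and $Q\subseteq T$.
3. Some steps are *marked*, each with one role $t$. Such a step lowers $\operatorname{rk}(V_t)$ by exactly one.
4. For each color $j$, the steps marked with roles $t$ such that $j\in F_t$ are partitioned into *$j$-chains*, possibly empty. Along a chain, taken in order of time, the roles are nondecreasing.

The *mass* is $\mu=\sum_t|F_t|$. The *gain* $g$ is the number of marked steps. The *width* $\omega$ is the total number of chains.

Roles and colors will both become servers, and $\mu$ will count the pairs involved. Requests at the roles will collect $g$ units of extended cost, and requests at the colors about $\mu-\omega$. So we want $g\approx\mu$ and $\omega\ll\mu$.

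**Fact 3** *In every state, paths from colors to $V_t$ start in $A_t$. The largest number of disjoint paths from $F_t$ to $V_t$ is $\operatorname{rk}(V_t)-|B_t|$.*

Indeed, $\operatorname{rk}(A_t\cup V_t)$ never exceeds its initial value $|A_t|$, and $B_t\subseteq V_t$.

**Fact 4** *Suppose that after a step there are $p$ disjoint paths from a set $J$ of $p$ colors to $V_{t_1},\dots,V_{t_p}$, one to each, with repetitions allowed. Then such paths from $J$ exist before the step.*

To see this, add the singletons $\{j\}$, $j\notin J$, to the family $V_{t_1},\dots,V_{t_p}$. The paths exist exactly when this family has an independent transversal. By Rado's theorem [12], this means that the union of any $i$ members has rank at least $i$. Condition 2 carries that property backward.

A gadget is *balanced* if all colors have equally many chains. To balance a gadget, run its $|C|$ cyclic recolorings one after another, on disjoint and mutually incomparable sets of roles. This multiplies $\mu$, $g$ and $\omega$ by $|C|$.

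**Lemma 3 (Amplification Lemma)** *Let $\mathcal G$ be a balanced gadget with parameters $\mu,g,\omega$. Let $m\ge2$ be a power of two, and put $s=2\log_2m$, $\theta=(s+1)/m$, $H_m=\sum_{i\le m}1/i$ and $W=|C|\,m\,m!$. There is a gadget with parameters*

$$\begin{aligned}\mu'&=W\big(2\mu+\omega+\theta(H_m\mu+\omega)\big),\\ g'&=W(2g+\omega),\\ \omega'&=W\big(2\omega+\theta(H_m+1)\omega\big).\end{aligned}$$

The new roles in the construction gain on credit. Such a role gives up a special color in a marked step, and only later buys it back with an ordinary one. In between, its chain continues through a whole copy of $\mathcal G$.

**Proof.** *Codes and lines.* A *code* is an element $p\in[m]\times[m-1]\times\dots\times[1]$. It is the Lehmer code of a permutation $\pi_p$: the value $\pi_p(i)$ is the $p_i$-th smallest element of $[m]$ not used earlier.

A *line* $L$ of direction $i$ is a maximal set of codes that agree outside coordinate $i$. The set $R(L)=\{\pi_p(i),\dots,\pi_p(m)\}$ is the same for all $p\in L$, and $p\mapsto\pi_p(i)$ is a bijection from $L$ to $R(L)$. There are $m!H_m$ lines, and $\sum_L|R(L)|=m\,m!$.

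Using binary digits, choose $I_1,\dots,I_s\subseteq[m]$ such that for all $i\ne i'$ some $I_\alpha$ contains $i$ but not $i'$.

*Colors and nodes.* The new colors are triples $(x,j,c)$ with $x,j\in C$. Either $c\in[m]$, and the color is *ordinary*, or $c\in\{o,o_1,\dots,o_s\}$, and it is *auxiliary*. Fixing $x$ gives a *slice*, and fixing $(x,j)$ gives a *fiber*. Fixing $(j,c)$ gives a *row*, which we identify with $C$.

Each fiber has the following further nodes:

- $y_c$ for $c\in[m]$, with edges from $c$ and from $o$;
- $z_{\alpha,\xi}$ for each $\alpha$ and each restriction $\xi$ of a code to $I_\alpha$, with edges from $o_\alpha$ and from $o$.

Write $Y(R)=\{y_c:c\in R\}$ and $Z_p=\{z_{\alpha,p|I_\alpha}:\alpha\in[s]\}$. For a line $L$ of direction $i$, write $Z_L=\{z_{\alpha,p|I_\alpha}:i\notin I_\alpha\}$, where $p\in L$ is arbitrary. The set $Y([m])\cup Z_p\cup\{o\}$ is independent, and $Z_L\subseteq Z_p$ for $p\in L$. Moreover,

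$$Z_p\cup Z_{p'}\text{ spans }o\text{ if }p'\ne p,\qquad Z_p\cup Z_L\text{ spans }o\text{ if }p\notin L.\tag{3}$$

In both cases the union contains two different nodes with the same $\alpha$, by the choice of the sets $I_\alpha$. These two nodes span $o$ and $o_\alpha$.

*Roles.* There are three kinds.

- A *lower* role is $(i,j,c,\nu,t)$, with $i,c\in[m]$, $j\in C$, $\nu\in[(m-1)!]$ and $t\in T$. Its sets $A$ and $B$ contain all colors outside the row $(j,c)$. Inside that row they are $A_t$ and $B_t$.
- A *middle* role is $(x,p,\gamma)$, where $\gamma$ is a $j$-chain of $\mathcal G$ for some $j$. Its set $A$ is the slice $x$, and its set $F$ is the fiber $(x,j)$.
- An *upper* role is $(x,L,t)$. Its set $B$ is the union of the fibers $(x,j)$ with $j\in B_t$. Its set $F$ consists of the colors $(x,j,c)$ with $j\in F_t$ and with $c$ auxiliary or in $R(L)$.

Lower or upper roles that differ only in $t$ are ordered as in $T$. In addition, when $\gamma$ is a $j$-chain, put

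$$\begin{aligned}(i,j,c,\nu,t)&\le(x,p,\gamma)&&\text{if }\pi_p(i)=c\text{ and }x\in A_t,\\(x,p,\gamma)&\le(x,L,t)&&\text{if }p\in L\text{ and }j\notin B_t.\end{aligned}$$

Take the transitive closure.

*Steps.* Every role keeps its set $B$ throughout. In an opening step, each middle role replaces $F$ by $Y([m])\cup Z_p\cup\{o\}$ in its fiber. In the same step, each upper role replaces $F$ by $Y(R(L))\cup Z_L$ in every fiber $(x,j)$ with $j\in F_t$. Then come rounds $i=1,\dots,m$, each in four parts.

(a) Each middle role in turn drops $o$. The step is marked with that role.

(b) For each $x$ and each line $L$ of direction $i$, run $\mathcal G$ on the roles $(x,L,\cdot)$, as follows. For every $c\in R(L)$, attach a copy of $\mathcal G$ whose color $j$ is the node $y_c$ of the fiber $(x,j)$. The role $(x,L,t)$ holds the sets $V_t$ of these copies in place of its nodes $y_c$. Perform each step of $\mathcal G$, with its mark, in all copies one after another. At the end, remove the copies and reduce these roles to their sets $B$.

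(c) For each fiber and each code $p$ in turn, all middle roles with that fiber and code exchange $y_{\pi_p(i)}$ for $o$.

(d) For each $(j,c,\nu)$, run $\mathcal G$, with its marks, on the row $(j,c)$ and the roles $(i,j,c,\nu,\cdot)$. Remove its non-color nodes afterward.

A closing step reduces the middle roles to their sets $B$.

*Separation.* It suffices to check the generating relations. Among lower roles, separation is inherited from $\mathcal G$.

For upper roles with $t\le t'$, a path to the second set starts in a fiber $(x,j)$ with $j\in A_{t'}\subseteq A_t$. If $j\in B_t$, it starts in the first set. Otherwise it ends at a node that both roles hold, or it enters a copy of $\mathcal G$ and meets $V_t$ there.

Now let a lower role precede a middle role. Paths to the middle set start in the slice $x$. Before its run, the lower role holds all of that slice. From then on it lacks at most $(x,j,c)$ there. But the middle role has already given up $y_c$, so no path from this color reaches its set.

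Finally, let a middle role precede an upper role. In the first state the middle role holds the whole slice. Later it still holds all colors of the slice outside its fiber. Since $j\notin B_t$, a path from that fiber to the upper set has its second node in $Y(R(L))\cup Z_L$. The middle role holds these nodes until the run for $L$ is over, and after that no such path exists.

*Ranks do not increase.* For a step of $\mathcal G$ in (b) or (d), take a largest family of disjoint paths after the step. Fact 4 reroutes their portions inside the active copy and gives an equally large family before the step. In all other steps outside (c), each new set is spanned by the old one.

Consider an exchange in (c), with $c=\pi_p(i)$. No copies are attached, so it suffices to work in one fiber. Let $V$ and $V'$ be the old and the new set. Let $O$ be any union of colors and of sets of roles that do not change.

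Suppose first that $y_c\notin O$. Take disjoint paths to $O\cup V'$. If one of them is the trivial path $o$, extend it to $y_c$. This gives equally many disjoint paths to $O\cup V$.

Suppose next that $y_c\in O$. The role that contributes it is either a middle role with another code, or an upper role whose line $L$ has direction greater than $i$ and $c\in R(L)$. In the latter case $p\notin L$. By (3), $O\cup V$ spans $o$, and hence all of $V'$. So condition 2 holds in both cases.

*Marks.* The marked steps in (a) and (d) clearly lower the rank of their role by one. During (b), Fact 3 shows that the set of $(x,L,t)$ has rank
$$|B|+|F_t||Z_L|+\sum_{c\in R(L)}\big(\operatorname{rk}_c(V_t)-|B_t|\big),$$
where $\operatorname{rk}_c$ is the rank within copy $c$. So these marks are valid too.

*Chains.* Fix an ordinary color $(x,j,c)$. For each middle role $(x,p,\gamma)$ of its fiber, let $i=\pi_p^{-1}(c)$, and let $L$ be the line of direction $i$ through $p$. Form two chains:

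- the marked steps of this role in rounds $1,\dots,i$, followed by all copies of the steps of $\gamma$ in the run for $(x,L)$;
- an $x$-chain of one of the runs $(i,j,c,\nu)$, followed by the marked steps of this role in rounds $i+1,\dots,m$.

The chains of the first kind cover the relevant upper steps exactly once, because a line $L$ of direction $i$ with $c\in R(L)$ contains exactly one $p$ with $\pi_p(i)=c$. For the second kind, fix $i$. As $\mathcal G$ is balanced, there are $(m-1)!\,\omega/|C|$ middle roles in question and equally many $x$-chains, and we pair them bijectively. The ordinary colors thus have $2W\omega$ chains in all.

For an auxiliary color of the fiber $(x,j)$, use one chain per middle role of the fiber, and one per pair of a line and a $j$-chain. This adds $W\theta(1+H_m)\omega$ chains.

The lower, middle and upper roles have masses $W\mu$, $W(1+\theta)\omega$ and $W(1+\theta H_m)\mu$. Their gains are $Wg$, $W\omega$ and $Wg$. □

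**Lemma 4** *For every $\eta>0$ there is a gadget with at least four roles, $g\ge(1-\eta)\mu$ and $\omega\le\eta\mu$.*

**Proof.** Start with one role that drops one color, so that $\mu=g=\omega=1$. Balance and amplify $i\ge1$ times. As $m\to\infty$ we have $\theta H_m\to0$, so $g/\mu\to1$ and $\mu/\omega\to1+i/2$. Choose $i$ large, and then $m$. □

## 4 Packing Gadgets into Teams

A role deals with only a small fraction of the colors. We now give each server many roles, so that it deals with all of them.

Fix a gadget from Lemma 4 and a positive integer $N$. Number the roles $1,\dots,|T|$ consistently with their order. Take a set $\Gamma\supseteq C$ of size $\mu$, partitioned into parts $\Gamma_t$ with $|\Gamma_t|=|F_t|$. Choose *distinct* permutations $\varphi_t$ of $\Gamma$ with $\varphi_t(\Gamma_t)=F_t$. This is possible because each $t$ has at least $(|T|-1)!\ge|T|$ candidates. For $j\in\Gamma$, put

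$$\lambda_t(j)=\begin{cases}t-|T|-1&j\in B_t,\\0&j\in F_t,\\t&j\notin A_t.\end{cases}$$

If $t<t'$ in $T$, separation gives $A_{t'}\subseteq A_t$ and $B_{t'}\subseteq B_t$. Hence $\lambda_t\le\lambda_{t'}$, with equality exactly on $F_t\cap F_{t'}$.

A *phase* is a permutation $\sigma$ of $\Gamma$. It *owns* the coordinates $(\sigma,t)$, $t\in T$, and $(\sigma,\kappa)$, $\kappa\in\Gamma$. Let $I$ be the set of all coordinates, with unit vectors $e_{\sigma,t}$ and $e_{\sigma,\kappa}$.

**Definition 5** A *team* consists of $n=\mu!(N+1)^{|I|}$ *members* $(h,x)$, where $h$ is a permutation of $\Gamma$ and $x\in\{0,\dots,N\}^I$. An *instance* is a pair $(\sigma,x)$ with $x\in\{0,\dots,N-1\}^I$. In this instance, role $t$ is *played* by the member $(\sigma\varphi_t,\,x+e_{\sigma,t})$.

Define the *height* and the *levels* of a vector $x$, and of any member $(h,x)$, by

$$\operatorname{ht}(x)=\sum_{\sigma,t}t\,x_{\sigma,t}+\sum_{\sigma,\kappa}x_{\sigma,\kappa},\qquad \ell_\kappa(x)=\sum_{\sigma,t}\lambda_t(\sigma^{-1}\kappa)\,x_{\sigma,t}+\sum_{\sigma,\ \kappa'\ne\kappa}x_{\sigma,\kappa'}.$$

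For a member $(h,x)$ and $\kappa\in\Gamma$, let $t$ be the role with $\kappa\in h(\Gamma_t)$. The member's *$\kappa$-phase* is $\sigma=h\varphi_t^{-1}$, and its *$\kappa$-home* is $(\sigma,x-e_{\sigma,t})$. Since the $\varphi_t$ are distinct, the player of $t$ in an instance $(\sigma,x)$ has $\kappa$-phase $\sigma$ exactly when $\kappa\in\sigma(F_t)$. In that case its $\kappa$-home is that instance.

There are two kinds of directed *links* between members:

1. from the player of $t$ to the player of $t'$ in one instance, when $t<t'$ in $T$;
2. from $(h,x)$ to $(h,x+e_{\sigma,\kappa})$, when $\sigma$ is not their $\kappa$-phase.

Along a link the height increases and no level decreases. Write $a\le_\kappa a'$ if a directed path of links, possibly empty, leads from $a$ to $a'$ with $\ell_\kappa$ constant.

The *schedule* of the team runs the gadget once in every instance, phase by phase. A *batch* of phase $\sigma$ is a maximal set of its instances that agree on the coordinates not owned by $\sigma$. Batches are run in nonincreasing order of the sum of those coordinates. Within a batch, each step of the gadget is performed in all instances, in lexicographic order, before the next step begins. A marked step of an instance is a *visit* to the player of its role.

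**Lemma 5** *Let $a$ play $t$ in $(\sigma,x)$, and let $a'$ play $t'$ in $(\sigma',x')$. Suppose that $a\le_\kappa a'$ and $\kappa\in\sigma'(F_{t'})$.*

*(a) If $\kappa\notin\sigma(F_t)$, then $\sigma'\ne\sigma$.*

*(b) If $\kappa\in\sigma(F_t)$, then either the two instances coincide and $t\le t'$ in $T$, or $(\sigma',x')$ lies in an earlier batch.*

**Proof.** Consider a link that keeps $\ell_\kappa$ constant. If it is of the first kind, both ends have its instance as their $\kappa$-home, and the role increases. If it is of the second kind, it keeps the $\kappa$-phase and increases a coordinate of the $\kappa$-home that this phase does not own. The $\kappa$-home of $a'$ is $(\sigma',x')$, and both claims follow. □

**Lemma 6** *For every $\kappa$, the visits can be partitioned into at most $n(\omega/\mu+g/N)$ sequences that increase in time, are nondecreasing in $\le_\kappa$, and begin at distinct members.*

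**Proof.** For the visits with $\kappa\in\sigma(F_t)$, use the $\sigma^{-1}\kappa$-chains of each instance. Their number is $(\mu-1)!\,\omega N^{|I|}\le n\omega/\mu$.

For the other visits, group together the same step of $N$ instances that differ only in the coordinate $(\sigma,\kappa)$. These instances lie in one batch, and consecutive players are joined by links of the second kind. There are at most $ng/N$ such groups.

It remains to make the first members distinct. A partition into sequences is the same as a matching that gives some of the visits distinct predecessors, each earlier in time and no larger in $\le_\kappa$. The sets of visits that can be given predecessors simultaneously form a transversal matroid. The visits that are not first visits to their member form an independent set, since each can take the previous visit to that member. Extend this set to a basis. The resulting partition has the fewest possible sequences, and each begins with a first visit. □

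## 5 A Metric Space for the Lower Bound

Divide the $k$ servers into $q$ teams, in a fixed order, and between 1 and $n$ *spare* servers. Split each team arbitrarily into *palettes* of $\mu$ servers. Label each palette bijectively with $\Gamma$, and let $\kappa(b)$ be the label of server $b$.

Give each link a length equal to its difference in height. Let $\delta$ be the undirected shortest-path metric on a team, capped at $1+\max\operatorname{ht}$. Then $\delta(a,a')\ge\operatorname{ht}(a')-\operatorname{ht}(a)$, with equality exactly when a directed path leads from $a$ to $a'$.

Choose an integer $S>k+2\max|\ell_\kappa(a)|$, and then a sufficiently large integer $K$. Each server $a$ gets a point $u_a$. For $a\ne b$, the distance $d_{ab}=d(u_a,u_b)$ is

$$d_{ab}=\begin{cases}S\,\delta(a,b)&a,b\text{ in the same team},\\K+S\operatorname{ht}(a)-\ell_{\kappa(b)}(a)&b\text{ in a later team than }a,\\K&a\text{ or }b\text{ spare}.\end{cases}$$

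Write $[b,a,a']=d_{ba}+d_{aa'}-d_{ba'}$.

**Fact 5** *Let $a\ne a'$, and let $b\ne a$ be outside the team of $a$, if $a$ has one. Then $[b,a,a']=0$ if $a$ and $a'$ are in one team, $b$ is in a later team, and $a\le_{\kappa(b)}a'$. In all other cases $[b,a,a']\ge1$.*

Indeed, if $a,a'$ are in one team and $b$ is in a later one, then
$$[b,a,a']=S\big(\delta(a,a')-\operatorname{ht}(a')+\operatorname{ht}(a)\big)+\ell_{\kappa(b)}(a')-\ell_{\kappa(b)}(a),$$
and the claim follows from the choice of $S$. If $a,a'$ are in one team and $b$ is earlier or spare, the value is at least $S-2\max|\ell_\kappa|$. Otherwise it grows with $K$.

Fact 5 and the triangle inequality for $\delta$ show that $d$ is a metric. Add twins $u'_a$, with $d(u'_a,u'_b)=d_{ab}$ and $d(u_a,u'_b)=d_{ab}+\frac12$. Then add antipodes of all $2k$ points, as in [8], with $d(\bar x,\bar y)=d(x,y)$ and $d(x,\bar y)=\Delta-d(x,y)$. Here $\Delta$ is an integer at least twice the previous diameter. This is our space $\mathcal M$ of $4k$ points. Let $U=\{u_a\}$ and $U'=\{u'_a\}$, and note that

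$$d(u_b,\bar u_{a'})+d(\bar u_{a'},\bar u_a)=d(u_b,\bar u_a)+[b,a,a'].\tag{4}$$

We use a network that changes over time. Each server $b$ has a source, with an edge to $u_b$ of cost 0. The spare sources have no other edges, so they are idle. There are three further components.

*Shortcuts.* If $b$ is in a later team than $a$, the source of $a$ initially has an edge to $\bar u_b$ of cost $d(u_a,\bar u_b)-1$.

*Copies.* For each team, each of its instances $(\sigma,x)$, and each palette of a later team, there is a copy of the gadget, initially in its first state. Its nodes are inner nodes. The server $b$ of the palette with $\kappa(b)=\sigma(j)$ has an edge to color $j$, of cost $\ell_{\kappa(b)}(x)-1$. Each node of $V_t$ has an edge to $\bar u_a$ of cost $\Delta-K-S\operatorname{ht}(a)$, where $a$ plays $t$. Edges inside the copy are free. A path from $b$ that enters at $j$ and leaves by such an edge costs

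$$d(u_b,\bar u_a)-1-\lambda_t(j).\tag{5}$$

By Fact 3, $j\in A_t$. So this cost is at least $d(u_b,\bar u_a)-1$, with equality exactly when $j\in F_t$.

*Stops.* Initially there are none. To *add a stop at $a$* is to add a mandatory node located at $u_a$, with an edge to $u_a$ of cost 0. It has incoming edges from the sources and the earlier stops of the team of $a$. Their costs are the distances between locations, the source of $b$ being located at $u_b$.

Every value function $w$ that arises in this way satisfies

$$D(U',X)-k/2\ \le\ w(X)\ \le\ D(U,X).\tag{6}$$

For the upper bound, let every server pass through its own stops. For the lower bound, note that $d(u_b,\bar u_a)-1=d(u'_b,\bar u_a)-\frac12$. Hence every path from the source of $b$ to a point $x$ costs at least $d(u'_b,x)-\frac12$.

Conditions (b) and (c) of Lemma 2 hold for these functions whenever $r=u_a$. For (b), the cost of a path to $x$ and the distance $d(u_a,x)$ are both integers unless $x$ is a twin or the antipode of one. In that case both are odd multiples of $\frac12$. For (c), let $X=\bar r^{k-2}+r+r$. Any matching from $U$ to $X$ sends a server other than $a$ to $u_a$, so $D(U,X)+2\Delta\ge D(U,\bar r^k)+2S$. By (6),
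$$w(X)+2\Delta\ge D(U,X)-k+2\Delta\ge w(\bar r^k)+2S-k\ge w(\bar r^k)+1.$$

Call a change of the network *profitable* if it leaves the stops unchanged and raises $w(\bar u_a^k)$ by at least one, where the newest stop is at $a$.

**Lemma 7** *There is a sequence of changes, none of which lowers any value of $w$, in which the number of profitable changes is at least*

$$E=\binom q2n^2\left[\Big(\frac N{N+1}\Big)^{|I|}\frac g\mu+1-\frac\omega\mu-\frac gN\right].$$

**Proof.** We add stops, advance copies, and delete edges or copies. Adding a stop lowers no value, because a flow can bypass the new stop at the same cost. Advancing a copy by one step lowers no value, by Fact 4 and (5). Deletions lower none either.

*First stage.* Take the teams in order and follow their schedules. Carry out each step of an instance in its copies, one at a time. If the step is a visit to $a$, first add a stop at $a$.

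We claim that each change made for a visit is profitable. Let $a$ play $t$ in the instance $(\sigma,x)$, and let $\Pi$ be the palette of the copy that changes. The team of $\Pi$ has no stops yet, so paths from $\Pi$ share no inner nodes with the other paths.

Call a path from $b\in\Pi$ to $\bar u_a$ *cheap* if it costs $d(u_b,\bar u_a)-1$. Every other path costs at least $d(u_b,\bar u_a)$, and that cost is always available. It therefore suffices to show that the largest number of cheap paths with distinct sources and disjoint inner nodes falls by one.

By (4), a cheap path from $b$ first enters $\mathcal M$ at some $\bar u_{a'}$, with a discount of one and with $[b,a,a']=0$. By Fact 5, $a'$ is in the team of $a$ and $a\le_\kappa a'$, where $\kappa=\kappa(b)$. Shortcuts from $b$ lead only to teams later than its own. So the path crosses a copy of an instance $(\sigma',x')$ in which $a'$ plays a role $t'$ with $\kappa\in\sigma'(F_{t'})$. Now apply Lemma 5.

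- If $\kappa\notin\sigma(F_t)$, that instance belongs to another phase, so it is in its first or last state. The only inner node of the path is a color that no other server can reach. The contribution of such servers is unaffected by the change.
- If $\kappa\in\sigma(F_t)$, that instance cannot lie in an earlier batch, because there $V_{t'}=B_{t'}$. So the path crosses the present copy, and $t\le t'$. By separation it meets $V_t$, and it can leave there at the same cost. By Fact 3, such servers contribute exactly $\operatorname{rk}(V_t)-|B_t|$ cheap paths.

The step is marked with $t$, so the claim follows. A team has $\mu!N^{|I|}g$ visits and $n/\mu$ palettes. Each pair of teams thus contributes $n^2(N/(N+1))^{|I|}g/\mu$ profitable changes.

*Second stage.* Delete all copies. Different teams now share no inner nodes. Take the teams in reverse order. For each server $b$ of the current team, add a stop at $b$, and then delete the shortcuts into $\bar u_b$ one at a time. Each deletion raises $w(\bar u_b^k)$ by 0 or 1, so the total increase counts the profitable ones.

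Consider a team earlier than that of $b$. Its stops are still exactly its visits. Partition them by Lemma 6, with $\kappa=\kappa(b)$. Let the first member $a$ of each sequence pass through all its stops and continue to $\bar u_b$. By Fact 5, this path costs exactly $d(u_a,\bar u_b)$. Let all other members use their shortcuts. Before the deletions, the team can therefore reach $\bar u_b$ at cost at most

$$\sum_a d(u_a,\bar u_b)-n\,(1-\omega/\mu-g/N).$$

After the deletions it pays at least $\sum_a d(u_a,\bar u_b)$. Indeed, a shortcut into $\bar u_{b'}$ with $b'\ne b$ saves nothing, by (4) and $[a,b,b']\ge1$. Each pair of teams thus contributes at least $n^2(1-\omega/\mu-g/N)$ further profitable changes. □

The lower bound now follows.

**Theorem 1** *For every $\varepsilon>0$ and all sufficiently large $k$, there is a metric space $\mathcal M$ with $4k$ points on which every monotone potential, in the sense of Definition 2, has ratio at least $(2-\varepsilon)k$. In particular, this holds for every monotone potential that satisfies (1) for all quasiconvex Lipschitz functions on $\mathcal M$.*

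**Proof.** Take the gadget of Lemma 4 with $\eta=\varepsilon/4$. Choose $N$ so large that the bracket in Lemma 7 is at least $2-3\eta$. The team size $n$ now depends only on $\varepsilon$. Hence, for all large $k$,

$$2E/k\ \ge\ (2-3\eta)(k-2n)^2/k\ \ge\ (2-\varepsilon)k+1.$$

Let $\Phi$ be a monotone potential of ratio $c$ on the space constructed above. Consider the value functions of Lemma 7, the functions $\tilde w$ that Lemma 2 gives for the profitable changes, and the functions $D(U,\cdot)$ and $D(U',\cdot)$. By Lemma 1, all of them lie in $\mathcal R(\mathcal M)$ once any sufficiently large $\tau$ is added.

By monotonicity, no change lowers $\Phi(w+\tau)$. For a profitable change from $w$ to $w'$, with newest stop located at $r$,

$$\Phi(w'+\tau)\ge\Phi\big((\tilde w+\tau)\wedge r\big)\ge\Phi(\tilde w+\tau)+1\ge\Phi(w+\tau)+1.$$

Summing, and using (6) at both ends, we get

$$\Phi\big(D(U,\cdot)+\tau+k/2\big)\ \ge\ \Phi\big(D(U',\cdot)+\tau\big)+E$$

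for all large $\tau$. Exchanging the points with their twins is an isometry of $\mathcal M$, so the same inequality holds with $U$ and $U'$ interchanged.

Apply the two inequalities alternately, $i$ times in all. The potential grows by at least $iE$, while the minimum of the function grows by $ik/2$. Letting $i\to\infty$ in (1) gives $c+1\ge2E/k$. □

With Fact 2, this shows that the best ratio provable on all metric spaces by monotone potentials is $2k-o(k)$.

## 6 Research Directions

Our construction needs an enormous $k$, and we have not tried to optimize the term $o(k)$. For two servers a monotone potential gives the ratio 2 [4, 5]. It would be interesting to find the first $k$ for which no monotone potential gives the ratio $k$.

Theorem 1 requires the potential to be valid for histories that leave $\mathcal M$. This is automatic for arguments based on quasiconvexity and the Lipschitz condition. We do not know whether the theorem holds for potentials defined only on the work functions generated inside $\mathcal M$.

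Finally, Fact 2 shows that a potential of ratio $k$ exists and depends only on the values of the work function. By Theorem 1, on some spaces it must occasionally decrease when those values increase. An explicit potential of this kind might give a proof of the $k$-server conjecture without determinants.
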